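# A Short Stability Proof for Data-based LQG Controllers Learned from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu, Sun, Wang, Bullo and Chen compute a linear quadratic Gaussian (LQG) controller from noisy input-state-output data by solving three semi-definite programs (SDPs). Their main theorem concerns a controllable and observable plant, a persistently exciting input and sufficiently small noise. It asserts feasibility of the SDPs, robust global exponential stability (RGES) of the estimator, and input-to-state practical stability (ISpS) of the plant.

This note gives a short, self-contained proof. One test point per SDP bounds the optimal solutions, and the Lyapunov matrices in these solutions reduce the closed loop to two scalar inequalities. The theorem is read with three conventions that the original argument also uses: the observer gain has the stabilizing sign, the estimator starts at zero, and the noise threshold may depend on a bound for the chosen right inverse of the data matrix. A scalar example shows that the theorem is false without any one of them. For an arbitrary initial estimate, the same proof gives the RGES bound with one extra term, which is unavoidable.

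*Index terms*—Data-driven control, state estimation, noisy data, semi-definite program, small-gain argument.

## I. Introduction

An observer-based controller feeds back an estimate of the state. With an exact model, the estimation error evolves independently of the state, so the regulator and the observer can be certified separately. When noisy data replace the model, the state leaks into the error dynamics, and the two certificates have to be combined.

For state feedback, design from data is well understood. Persistently exciting inputs produce noise-free input-state data of full rank [2]. A regularized SDP for the linear quadratic regulator (LQR) with noisy data was introduced in [3], and a certainty-equivalent variant was analyzed in [4]. Without regularization, the SDP can fail under arbitrarily small noise [5]. Liu *et al.* [1] added an observer SDP to the design of [3] and stated RGES and ISpS of the resulting loop [1, Theorem 9].

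The goal of this note is to prove that theorem with as little machinery as possible. The argument in [1] rests on separate stabilization theorems for the two gains. The first is imported from [3], and the proof of the second is omitted by analogy with [3]. The argument then perturbs a block triangular matrix and constructs a new Lyapunov function. The perturbation step needs a Schur stable matrix to have spectral norm below one, which fails for the double integrator (Section V). The proof below uses none of these steps.

Its ingredients have precedents.

- The Cayley–Hamilton identity in Lemma 1 is that of Green and Moore [7], applied to the fundamental lemma in [8].
- Comparing the optimum with a scaled model-based solution comes from [3]. Bounding the optimizer by its cost appears in the proof of [4, Theorem 4.2], which is the closest precedent for Lemma 2.
- Reading a bounded Lyapunov certificate as a contraction is the "strong stability" argument of [9].
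- Adding weighted Lyapunov functions of subsystems is classical; see, e.g., [10].

For output feedback, [6, Theorem 3] proves stability of certainty-equivalent LQG control when the gains are close to the model-based optimal ones, which regularized gains need not be. A model-based separation principle via contraction is given in [11]. The later data-driven works [12]–[14] treat different designs. All statement numbers and comments concerning [1] refer to its arXiv version; the text of the journal version was not available for comparison.

The contributions are the following.

- **c1)** An elementary proof of [1, Theorem 9], including the rank and feasibility claims, under the three conventions of Remark 1.
- **c2)** From the same proof, bounds for every initial estimate, with a threshold and constants that are independent of the offline initial state and the noise realization.
- **c3)** An example showing that each convention is necessary.

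*Notation:* A prime denotes transposition, $\|\cdot\|$ the Euclidean or spectral norm, and $M^\dagger$ the Moore–Penrose inverse. Symmetric matrices are ordered by semi-definiteness. For a signal $f$, put $f^+(t):=f(t+1)$ and $\|f_t\|_\infty:=\max_{0\le s<t}\|f(s)\|$, which is zero for $t=0$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. The Hankel matrix $H_\ell(u)$ of $u(0),\dots,u(T-1)$ has the columns $[u(t)'\ \cdots\ u(t+\ell-1)']'$ for $0\le t\le T-\ell$.

**Definition 1** (Persistency of excitation). The sequence $u(0),\dots,u(T-1)$ is persistently exciting of order $\ell$ when $H_\ell(u)$ has full row rank.

## II. Preliminaries and Problem Formulation

### A. Problem formulation

The plant has state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and dynamics

$$x^+=Ax+Bu+w,\qquad y=Cx+v. \tag{1}$$

**Assumption 1** (Controllability and observability). The realization $(A,B,C)$ is controllable and observable.

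**Assumption 2** (System trajectory). An offline experiment records $x(0),\dots,x(T)$, together with $u(t)$ and $y(t)$ for $0\le t<T$. The recorded input is persistently exciting of order $n+1$.

**Assumption 3** (Bounded noise). At all times, $\|w(t)\|\le\bar w$ and $\|v(t)\|\le\bar v$.

Time restarts at zero for online operation. Let $\hat x$ be the state estimate and $e:=x-\hat x$ its error.

**Definition 2** (RGES and ISpS). An estimator with a prescribed initialization is RGES if, for some $\phi\in\mathcal{KL}$ and $\pi_w,\pi_v\in\mathcal K$,

$$\|e(t)\|\le\phi(\|e(0)\|,t)+\pi_w(\|w_t\|_\infty)+\pi_v(\|v_t\|_\infty).$$

The controlled plant is ISpS with input $w$ if, for some $\phi\in\mathcal{KL}$, $\pi_w\in\mathcal K$ and $D_0\ge0$,

$$\|x(t)\|\le\phi(\|x(0)\|,t)+\pi_w(\|w_t\|_\infty)+D_0 .$$

Both inequalities must hold for all $t\ge0$, all $x(0)$ and all admissible online noise.

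### B. The data-based controller

Let $X_0,U_0,Y_0,W_0,V_0$ have as columns the offline samples of $x,u,y,w,v$ at times $0,\dots,T-1$. Let $X_1:=[x(1)\ \cdots\ x(T)]$ and $\Phi_0:=[X_0'\ U_0']'$. Then

$$X_1=[A\ \ B]\Phi_0+W_0,\qquad Y_0=[C\ \ 0]\Phi_0+V_0. \tag{2}$$

The offline noise level is

$$\delta:=\max\{\|W_0\|,\|V_0\|\}\le\sqrt T\max\{\bar w,\bar v\}.$$

Fix weights $W_x,W_u>0$, $N_x,N_y\ge0$ and $\alpha_1,\alpha_2>0$. The programs of [1] are written here without their scalar epigraph variables. The regulator comes from

$$
\begin{aligned}
\min_{Q,P,G,M_1}\ &\operatorname{tr}(W_xP)+\operatorname{tr}(W_uG)+\alpha_1\operatorname{tr}(M_1)\\
\text{s.t. }\ &X_1QP^{-1}Q'X_1'\le P-I,\quad P\ge I,\quad X_0Q=P,\\
&G\ge U_0QP^{-1}Q'U_0',\quad M_1\ge QP^{-1}Q'.
\end{aligned}\tag{3}
$$

A right inverse $R=[R_1\ R_2]$ of $\Phi_0$, where $R_1$ has $n$ columns, comes from

$$\min_{R,M_2}\ \operatorname{tr}(M_2)\quad\text{s.t. }\ \Phi_0R=I,\quad M_2\ge R_1'R_1. \tag{4}$$

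With the optimal $R_1$, the observer comes from

$$
\begin{aligned}
\min_{\Pi,\Sigma,\Upsilon}\ &\operatorname{tr}(N_x\Sigma)+\operatorname{tr}(N_y\Upsilon)+\alpha_2(\|\Upsilon\|+\|\Sigma\|+\|\Pi\|)\\
\text{s.t. }\ &R_1'(\Sigma X_1-\Pi Y_0)'\Sigma^{-1}(\Sigma X_1-\Pi Y_0)R_1\le\Sigma-I,\\
&\Sigma\ge I,\quad \Upsilon\ge\Pi'\Sigma^{-1}\Pi.
\end{aligned}\tag{5}
$$

The gains are $K:=U_0QP^{-1}$ and $L:=\Sigma^{-1}\Pi$, and the controller is

$$\hat x^+=(X_1R_1+X_1R_2K-LY_0R_1)\hat x+Ly,\qquad u=K\hat x. \tag{6}$$

*Remark 1 (Conventions).* Three points in the statement of [1, Theorem 9] must be read as its proof reads them. Section V shows that the statement is otherwise false.

1. *Sign.* The SDP in [1] is printed with $\Sigma X_1+\Pi Y_0$, while the proofs there use stability of $(X_1-LY_0)R_1$. Program (5) has the matching sign. Equivalently, one may keep the printed SDP and put $L=-\Sigma^{-1}\Pi$.
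2. *Initialization.* The definition of RGES in [1] lets $\hat x(0)$ vary, but the controller there is introduced with $\hat x(0)=0$, and the proof uses $e(0)=x(0)$. RGES is proved here for this initialization, and (10) below covers all others.
3. *Right inverse.* Program (4) does not penalize $R_2$, and the threshold in [1] depends on $\|R\|$. Here it depends on an arbitrary number $r\ge1$ such that $\|R\|\le r\|\Phi_0^\dagger\|$. The choice $R=\Phi_0^\dagger$ has $r=1$.

**Problem 1.** Under Assumptions 1–3 and these conventions, show that for small noise the programs (3)–(5) are solvable and (6) achieves RGES and ISpS.

## III. Bounds on the Data-based SDPs

From now on, a *constant* depends only on $(A,B,C)$, $U_0$, the weights and $r$. The notation $M=O(s)$ means that $\|M\|$ is at most a constant times $s$. "For small $\delta$" means for all $\delta$ below some positive constant.

### A. The data matrix

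**Lemma 1** (Bounded inverse). *Under Assumptions 1 and 2, for small $\delta$ the matrix $\Phi_0$ has rank $n+m$, and $\Phi_0^\dagger=O(1)$.*

*Proof.* Write $\det(zI-A)=\sum_{k=0}^n\chi_kz^k$ and $A_j:=\sum_{k=j+1}^n\chi_kA^{k-1-j}$. The offline states satisfy

$$x(t+k)=A^kx(t)+\sum_{j<k}A^{k-1-j}\big(Bu(t+j)+w(t+j)\big).$$

Multiply by $\chi_k$ and sum over $k$. The Cayley–Hamilton theorem removes $x(t)$, so for $0\le t<T-n$,

$$
\sum_{k=0}^n\chi_k\begin{bmatrix}x(t+k)\\u(t+k)\end{bmatrix}
=\underbrace{\begin{bmatrix}A_0B&\cdots&A_{n-1}B&0\\ \chi_0I&\cdots&\chi_{n-1}I&I\end{bmatrix}}_{=:\Gamma}
\begin{bmatrix}u(t)\\ \vdots\\u(t+n)\end{bmatrix}+O(\delta).
$$

Thus $\Phi_0D=\Gamma H_{n+1}(u)+O(\delta)$ for a constant matrix $D$.

Each $A_j$ is $A^{n-1-j}$ plus a combination of lower powers, so $\Gamma$ has full row rank by controllability. By persistency of excitation, so does the constant matrix $\Gamma H_{n+1}(u)$. Let $\sigma>0$ be its least singular value. For small $\delta$, every unit vector $\xi$ satisfies

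$$\|\xi'\Phi_0\|\,\|D\|\ge\|\xi'\Phi_0D\|\ge\sigma/2 .$$

Hence $\Phi_0$ has full row rank and $\|\Phi_0^\dagger\|\le2\|D\|/\sigma$. ∎

### B. The optimal solutions

Put $S:=QP^{-1}$. The constraint $X_0Q=P$ says that $\Phi_0S=[I\ \ K']'$. Together with $\Phi_0R=I$ and (2), this gives

$$
\begin{aligned}
F_1&:=X_1S=A+BK+W_0S,\\
F_2&:=(X_1-LY_0)R_1=A-LC+(W_0-LV_0)R_1.
\end{aligned}\tag{7}
$$

The first constraints of (3) and (5) are then

$$F_1PF_1'\le P-I,\qquad F_2'\Sigma F_2\le\Sigma-I. \tag{8}$$

**Lemma 2** (Bounded optimizers). *Under Assumptions 1 and 2, for small $\delta$ the programs (3)–(5) have optimal solutions, and $R=\Phi_0^\dagger$ is optimal for (4). All optimal solutions satisfy*

$$R_1,\ P,\ S,\ K,\ \Sigma,\ L=O(1). \tag{9}$$

*Proof.* Program (4) minimizes the Frobenius norm of $R_1$. Its optimal $R$ are therefore the right inverses whose first $n$ columns are those of $\Phi_0^\dagger$. Lemma 1 gives $R_1=O(1)$.

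By Assumption 1, fix constant gains $K_0,L_0$ such that $A+BK_0$ and $A-L_0C$ are Schur stable. Let $P_0,\Sigma_0\ge2I$ solve the Lyapunov equations

$$
\begin{aligned}
(A+BK_0)P_0(A+BK_0)'&=P_0-2I,\\
(A-L_0C)'\Sigma_0(A-L_0C)&=\Sigma_0-2I.
\end{aligned}
$$

As test points take

$$P=P_0,\quad Q=\Phi_0^\dagger\begin{bmatrix}I\\K_0\end{bmatrix}P_0,\qquad \Sigma=\Sigma_0,\quad \Pi=\Sigma_0L_0,$$

with $G,M_1,\Upsilon$ equal to their lower bounds. These points are $O(1)$, and they satisfy $X_0Q=P$, $K=K_0$ and $L=L_0$. By (7), the left sides of (8) equal $P_0-2I+O(\delta)$ and $\Sigma_0-2I+O(\delta)$. So for small $\delta$ both points are feasible, with cost $O(1)$.

Now consider the feasible points that cost no more than the test points. Every term of either cost is nonnegative, so $P,G,M_1$ and $\Sigma,\Pi,\Upsilon$ are $O(1)$. Since $SS'\le SPS'\le M_1$, the matrices $S$, $Q=SP$ and $K=U_0S$ are $O(1)$. Since $\Sigma\ge I$, also $\|L\|\le\|\Pi\|$. These two sets of points are thus nonempty, closed and bounded. The minima are attained in them, and (9) follows. ∎

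## IV. Stability of the Robust Data-based Controller

**Theorem 1** (RGES and ISpS of (6)). *Let Assumptions 1–3 hold and fix $r\ge1$. There are constants $\delta_*>0$, $\kappa>0$ and $\beta\in(0,1)$ such that the following holds whenever $\delta\le\delta_*$, and in particular whenever $\max\{\bar w,\bar v\}\le\delta_*/\sqrt T$.*

*The matrix $\Phi_0$ has rank $n+m$, and (3)–(5) are feasible and attain their minima. For any optimal solutions with $\|R\|\le r\|\Phi_0^\dagger\|$, any $x(0)$ and $\hat x(0)$, and any online noise, the loop (1), (6) satisfies, for all $t\ge0$,*

$$\|e(t)\|\le\kappa\beta^t\big(\|e(0)\|+\delta\|x(0)\|\big)+\kappa\big(\|w_t\|_\infty+\|v_t\|_\infty\big), \tag{10}$$

$$\|x(t)\|\le\kappa\beta^t\big(\|e(0)\|+\|x(0)\|\big)+\kappa\big(\|w_t\|_\infty+\|v_t\|_\infty\big). \tag{11}$$

*Consequently, with $\hat x(0)=0$, the estimator is RGES and the plant is ISpS with input $w$.*

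*Proof.* Take $\delta$ small enough for Lemmas 1 and 2, which give the rank and solvability claims.

*Step 1: Two contractions.* By (9), there is a constant $p>1$ with $I\le P\le pI$ and $I\le\Sigma\le pI$. The right sides of (8) are then at most $(1-1/p)P$ and $(1-1/p)\Sigma$. Define $\mu\in(0,1/3)$ by $1-3\mu=\sqrt{1-1/p}$. It follows that

$$\|P^{-1/2}F_1P^{1/2}\|\le1-3\mu,\qquad\|\Sigma^{1/2}F_2\Sigma^{-1/2}\|\le1-3\mu. \tag{12}$$

Accordingly, measure the state by $a:=\|P^{-1/2}x\|$ and the error by $b:=\|\Sigma^{1/2}e\|$. These satisfy

$$a\le\|x\|\le\sqrt p\,a,\qquad\|e\|\le b\le\sqrt p\,\|e\|. \tag{13}$$

*Step 2: Two scalar inequalities.* Since $X_1R_2=B+W_0R_2$, the estimator is $\hat x^+=(F_2+BK+W_0R_2K)\hat x+Ly$. Equations (1) and (7) now give

$$
\begin{aligned}
x^+&=F_1x-W_0Sx-BKe+w,\\
e^+&=F_2e-(W_0-LV_0)R_1x-W_0R_2K(x-e)+w-Lv.
\end{aligned}
$$

By (9) and $\|R_2\|\le r\|\Phi_0^\dagger\|$, every coefficient containing $W_0$ or $V_0$ is $O(\delta)$, while $BK$ and $L$ are $O(1)$. Put $d:=\|w\|+\|v\|$. By (12) and (13), there is a constant $c\ge1$ such that

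$$
\begin{aligned}
a^+&\le(1-3\mu+c\delta)\,a+c\,b+c\,d,\\
b^+&\le(1-3\mu+c\delta)\,b+c\delta\,a+c\,d.
\end{aligned}\tag{14}
$$

*Step 3: A weighted sum.* Require also $\delta\le(\mu/c)^2$; this fixes $\delta_*$. Then $c\delta\le\mu$, and the interval $[c\delta/\mu,\ \mu/c]\subset[0,1]$ is nonempty. Every $\theta$ in it satisfies $c\theta\le\mu$ and $c\delta\le\mu\theta$. By (14), the sum $z:=\theta a+b$ therefore obeys

$$z^+\le(1-2\mu)z+c\theta\,b+c\delta\,a+2cd\le(1-\mu)z+2cd.$$

With $\beta:=1-\mu$, iteration yields

$$\theta a(t)+b(t)\le\beta^t\big(\theta a(0)+b(0)\big)+\frac{2c}{\mu}\big(\|w_t\|_\infty+\|v_t\|_\infty\big).$$

In view of (13), the endpoint $\theta=c\delta/\mu$ gives (10) and the endpoint $\theta=\mu/c$ gives (11), both with $\kappa:=2p(c/\mu)^2$.

Finally, if $\hat x(0)=0$, then $e(0)=x(0)$. As $\delta\le1$, Definition 2 holds with $\phi(s,t)=2\kappa\beta^ts$, $\pi_w(s)=\pi_v(s)=\kappa s$ and $D_0=\kappa\bar v$. ∎

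*Remark 2 (Comparison with existing proofs).* The argument differs from that of [1], and from one assembled out of [3], [4] and [6], in four ways.

1. *No stabilization theorem for either gain.* The method of [3], [4], which [1] follows, expands a Lyapunov inequality in the noise and rescales it to transfer the computed certificate to the true plant. Here (8) is used as it stands, and the noise is handled by the triangle inequality. Schur stability of $A+BK$ and $A-LC$ for small $\delta$ is a by-product of (7) and (12).
2. *No third Lyapunov matrix.* The matrices $P$ and $\Sigma$ already certify the whole loop. No eigenvalues of the composite system, composite Lyapunov equation or Young inequality are needed.
3. *No sensitivity analysis.* The optimizers only have to be bounded. They need not be unique, continuous in the data, or close to Riccati solutions.
4. *No circular threshold.* The threshold in [1] involves gains that themselves depend on the noise. The constant $\delta_*$ is fixed before the noise is realized, and it places no restriction on the online noise.

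## V. Examples

### A. Necessity of the conventions

Take $A=B=C=1$ and $T=5$. Start the experiment at $x(0)=0$ with $U_0=[1\ \ {-1}\ \ 0\ \ 0\ \ 0]$, which is persistently exciting of order two. Let $w(4)=v(1)=\delta$ with $\delta\ge0$ small, and let all other offline and online noise vanish. Then

$$X_0=[0\ \ 1\ \ 0\ \ 0\ \ 0],\quad X_1=[1\ \ 0\ \ 0\ \ 0\ \ \delta],\quad Y_0=(1+\delta)X_0 .$$

For every real $s$, the pair $R_1=[1\ 1\ 0\ 0\ 0]'$, $R_2=[1\ 0\ 0\ 0\ s]'$ is optimal for (4), and $s=0$ gives $\Phi_0^\dagger$. Programs (3) and (5) do not involve $s$. Here $F_1=1+K+O(\delta)$ and $F_2=1-(1+\delta)L$, so (12) gives $K<0$ and $L\ge3\mu/(1+\delta)$. The loop is

$$
\begin{bmatrix}x\\ \hat x\end{bmatrix}^+=
\begin{bmatrix}1&K\\ L&1-(1+\delta)L+(1+\delta s)K\end{bmatrix}
\begin{bmatrix}x\\ \hat x\end{bmatrix}. \tag{15}
$$

*Sign.* Let $\delta=0$, and use the printed plus sign in (5) with $L=\Sigma^{-1}\Pi$. The constraint then forces $|1+L|<1$, so that $L<0$ instead. The error obeys $e^+=(1-L)e$ and diverges whenever $e(0)\ne0$.

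*Initialization.* Let $\delta>0$, $s=0$ and $\hat x(0)=x(0)\ne0$. Then $e(0)=0$, so the RGES inequality would force $e(1)=0$. However, (15) gives $e(1)=\delta Lx(0)$. Thus RGES cannot hold for all $\hat x(0)$, and the term $\delta\|x(0)\|$ in (10) has the right order.

*Right inverse.* Let $\delta>0$. For large $|s|$, the trace of the matrix in (15) exceeds two in modulus, so some eigenvalue lies outside the closed unit disc. Since $L\ne0$, the vector $[1\ 0]'$ and its image span the plane, so the trajectory from $[1\ 0]'$ is unbounded. Since $x^+-x=K\hat x$ with $K\ne0$, the state $x$ itself is unbounded. Hence no positive threshold serves all optimal solutions of (4) at once.

### B. Failure of the unweighted norm

The threshold in the proof of [1, Theorem 9] is at most a positive multiple of $1-\|\Xi_1\|$, where $\Xi_1$ has $A+BK$ as a diagonal block. Consider

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=[1\ \ 0].$$

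The first row of $A+BK$ is $[1\ \ 1]$ for every $K$. Hence $\|\Xi_1\|\ge\sqrt2$, and that threshold is negative. This plant satisfies Assumption 1, so Theorem 1 applies to it.

## VI. Conclusions

For small offline noise, and under the necessary conventions of Remark 1, the stability theorem of [1] follows from two observations. The regularized SDPs have bounded optimal solutions. In the norms that these solutions supply, the state and the estimation error each contract, and the coupling from the state to the error is of the order of the offline noise. A single weighted sum then yields both RGES and ISpS.
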